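\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\def\eins{\mathbf 1}
\def\T{^{\sf T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\cal C}}
\newcommand{\HH}{{\cal H}}
\newcommand{\LL}{{\cal L}}
\newcommand{\cc}{{\bf c}}
\newcommand{\vv}{{\bf v}}
\newcommand{\tv}{\tilde{\bf v}}
\newcommand{\bl}{{\bf l}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Variable-Stepsize Peer Triplets with Local Post-Processing:\\
Up to Twice the Local Order in Smooth Optimal Control\\
without Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known error estimates in optimal control give order $q$ for Peer triplets whose forward and adjoint steps have local order $q$. We show that the same discrete solution determines approximations of up to twice this order. We consider smooth problems without control constraints, a nondegenerate solution of the optimality system, and strongly zero-stable triplets with $q\ge2$ and nodes in $[0,1]$. A local post-processing then gives state, costate and control with order $\min\{r,2q-1\}\ge 2q-2$ on all grids with admissible stepsize ratios. Here $r$ is the order of the quadrature rule of the triplet. Order $2q$ holds on smooth grids for all such problems if and only if $r\ge2q$ and one scalar condition is met. In particular, the two third-order triplets of Lang and Schmitt have order four at the points of any admissible grid. We also construct a four-stage triplet with a diagonally implicit standard method and positive weights. After post-processing, it has order five for stepsize ratios in $[0.57,4]$ and order six on smooth grids. The error constants are not claimed to be uniform in the stiffness.
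\end{abstract}

\noindent{\bf Key words.} Peer two-step methods, optimal control, discrete adjoints, variable stepsizes, super-convergence, post-processing

\section{Introduction}
In a series of papers \cite{LS22,LS24,LS25,LS}, Lang and Schmitt have designed implicit Peer two-step methods for optimal control problems
\begin{align}
\mbox{minimize }&\ \CC\big(y(T)\big)\label{ocp1}\\
\mbox{subject to }&\ y'(t)=f\big(y(t),u(t)\big),\quad t\in(0,T],\qquad y(0)=y_0,\label{ocp2}
\end{align}
with state $y(t)\in\R^m$ and control $u(t)\in\R^d$. A Peer triplet consists of a starting, a standard and an end method. The optimality system of the discretized problem contains the transposed steps, which have order conditions of their own. If all forward and adjoint steps are exact for polynomials of degree less than $q$, the triplet has local order $q$.

Our starting point is \cite[Theorem~6.1]{LS}. It assumes unconstrained controls, a linear objective, an invertible control Hessian of the Hamiltonian, and a small product of $T$ with bounds for the derivatives of $f$. For zero-stable triplets with an additional super-convergence property, it bounds all stage errors by $O(H^q)$, where $H$ is the largest stepsize. This gives order three for the triplet \texttt{AP4o33vgi} on general grids and for \texttt{AP4o33vsi} on smooth grids. The later paper \cite{LS26} adds norm estimates for stiff semi-linear problems and constructs $s$-stage methods of order $s+1\le5$ for initial value problems. To our knowledge, no order above the local order has been proved for a Peer triplet in optimal control.

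We show that the forward and adjoint order conditions together give considerably more. Let the problem be smooth and without control constraints, let its solution be nondegenerate, and let the triplet be strongly zero-stable with $q\ge2$ and nodes in $[0,1]$. We define a local post-processing and prove the following for state, costate and control in the maximum norm on $[0,T]$.
\begin{enumerate}
\item[(i)] The order is $\min\{r,2q-1\}$ on every grid with admissible stepsize ratios. The quadrature order $r$ of the triplet is always at least $2q-2$.
\item[(ii)] The order is $2q$ on smooth grids if $r\ge2q$ and a constant $\chi$ of the standard method vanishes. If one of these two conditions fails, the order in (i) is exact even on uniform grids.
\item[(iii)] Both \texttt{AP4o33vgi} and \texttt{AP4o33vsi} have order four on all admissible grids. The last stage of each standard step already has this order.
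\item[(iv)] There is a four-stage triplet with diagonally implicit standard method and positive weights that has order five on admissible grids and order six on smooth grids.
\end{enumerate}
The final state and the objective value have these orders without post-processing. The objective may be nonlinear, and neither a smallness condition nor a separate super-convergence condition is used. The price is more smoothness: order $\nu$ is proved for $f\in C^{\nu+1}$. As in \cite{LS}, the constants depend on the derivatives of $f$.

The gain from combining a method with its adjoint is classical for one-step methods. It appears in Butcher's theorem on the simplifying assumptions $B$, $C$, $D$ \cite{Butcher}, and (i) is a counterpart of that theorem for Peer triplets. Testing the error with a Green's function is familiar from collocation \cite{dBS}. The closest results concern functionals and end values of dual-consistent summation-by-parts schemes \cite{HZ,BZ}. Post-processing is the basis of effective order \cite{ButcherEff}, and it raises the order of error inhibiting multi-value schemes on uniform grids \cite{DGG}. For a Peer triplet on a general grid, the stage errors depend on the whole sequence of stepsize ratios and have no smooth expansion. We avoid such an expansion by an exact identity for certain moments of the stages. It has the same form for state and costate, so it can be tested with solutions of the coupled linearized system.

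Section~\ref{sec:peer} introduces the triplets and Section~\ref{sec:kkt} the optimality conditions. The moment identity is derived in Section~\ref{sec:prop}. Section~\ref{sec:err} contains the error estimates and their sharpness. Four-stage triplets are treated in Section~\ref{sec:four}, and Section~\ref{sec:con} concludes.

We write $\eins$ for the vector of ones, $e_i$ for unit vectors, $\|\cdot\|$ for maximum norms, and $\Pi_q$ for the polynomials of degree less than $q$. Powers of vectors are taken entrywise. Coefficient matrices and vectors act on the stage index, and Kronecker products are not written. Constants $C$ and those in $O(\cdot)$ do not depend on the grid or the step index.

\section{Two-step Peer triplets}\label{sec:peer}
Let $0=t_0<\dots<t_{N+1}=T$, $h_n=t_{n+1}-t_n$, $H=\max_nh_n$ and $\sigma_n=h_n/h_{n-1}$. We fix an interval $\Sigma=[\underline\sigma,\bar\sigma]$ with $0<\underline\sigma<1<\bar\sigma$ and call a grid \emph{admissible} if all $\sigma_n\in\Sigma$. Its variation is
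\[ \mathrm{Var}=\sum_{n=1}^N|\sigma_n-1|. \]
The \emph{smooth} grids of \cite{LS} are admissible grids with $|\sigma_n-1|\le\eta h_n$ for a fixed $\eta$. They satisfy $\mathrm{Var}\le\eta T$.

The stages $Y_n=(Y_{ni})_{i=1}^s$ and $U_n=(U_{ni})_{i=1}^s$ belong to the times $t_{ni}=t_n+c_ih_n$, where $\cc=(c_i)\in[0,1]^s$. With $F_n=(f(Y_{ni},U_{ni}))_{i=1}^s$, the triplet reads
\begin{align}\label{fwd}
A_0Y_0=ay_0+h_0KF_0,\qquad A_nY_n=B_nY_{n-1}+h_nKF_n,\quad 1\le n\le N,
\end{align}
and the final state is $y_{N+1}=w\T Y_N$. Here $A_n=A$ for $0<n<N$, the matrices $A_0,A,A_N$ are nonsingular, $K=\diag(\kappa_{ii})$ is positive definite, and $B_n=B(\sigma_n)$ with a Lipschitz continuous function $B$ on $\Sigma$. The standard method $(A,B,K)$ is diagonally implicit if $A$ is lower triangular.

For a function $v$ we put $\vv_n=(v(t_{ni}))_{i=1}^s$. The triplet defines the quadrature rule
\[ Q_n(\phi)=h_n\sum_{i=1}^s\kappa_{ii}\phi_{ni}, \]
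in which functions of $t$ are evaluated at $t_{ni}$. Its order $r$ is the largest integer such that $Q_n$ integrates $\Pi_r$ exactly over $[t_n,t_{n+1}]$.

\section{First order optimality conditions}\label{sec:kkt}
Let $f,\CC\in C^3$ and $\HH=p\T f(y,u)$. The optimality system of \eqref{ocp1}--\eqref{ocp2} consists of \eqref{ocp2} and
\begin{align}\label{kkt}
p'=-\nabla_yf(y,u)\T p,\qquad p(T)=\nabla\CC(y(T))\T,\qquad \nabla_uf(y,u)\T p=0.
\end{align}
We write $x=(y,p)$ and $z=(y,p,u)$. Our first assumption is also made in \cite{LS}.
\begin{itemize}
\item[(P1)] $z^\star$ is a continuous solution of \eqref{ocp2}, \eqref{kkt}, and $\nabla_{uu}\HH(z^\star(t))$ is nonsingular for all $t\in[0,T]$.
\end{itemize}
By the implicit function theorem and compactness, the last equation in \eqref{kkt} has a unique solution $u(x)$ near $u^\star(t)$ for $x$ near $x^\star(t)$, with radii independent of $t$. The time $t$ only selects the branch and is suppressed. Thus $x^\star$ solves
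\[ x'=g(x):=\begin{pmatrix}f(y,u(x))\\-\nabla_yf(y,u(x))\T p\end{pmatrix},\qquad
b\big(x(0),x(T)\big):=\begin{pmatrix}y(0)-y^\star(0)\\p(T)-\nabla\CC(y(T))\T\end{pmatrix}=0. \]
If $f\in C^{k+1}$, then $g\in C^k$ and $x^\star\in C^{k+1}$. Let $J(t)=g'(x^\star(t))$, and let $b_0,b_T$ be the partial derivatives of $b$ at $(x^\star(0),x^\star(T))$. We call $z^\star$ \emph{nondegenerate} if (P1) and the following condition hold.
\begin{itemize}
\item[(P2)] The problem $\xi'=J\xi$, $b_0\xi(0)+b_T\xi(T)=0$ has only the solution $\xi=0$.
\end{itemize}
With the matrix function $\Gamma$ given by
\begin{align}\label{Gamma}
\Gamma'=-\Gamma J,\qquad\Gamma(0)=I,
\end{align}
(P2) says that $b_0+b_T\Gamma(T)^{-1}$ is nonsingular.

\begin{remark}
Condition (P2) holds if the second variation is coercive, as assumed in \cite{Hager}, because the second variation vanishes along every solution $\xi$. For linear $\CC$ it also holds if $T\max_t\|J(t)\|<1$, which is a smallness condition of the type used in \cite{LS}.
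\end{remark}

The discrete optimality system \cite[Section~3]{LS} for $Z=(Y,P,U)$ consists of \eqref{fwd} and
\begin{align}
&A_N\T P_N=wp_{N+1}-h_NKG_N,\qquad A_n\T P_n=B_{n+1}\T P_{n+1}-h_nKG_n,\quad0\le n<N,\label{adj}\\
&\nabla_uf(Y_{ni},U_{ni})\T P_{ni}=0,\qquad 0\le n\le N,\ 1\le i\le s,\label{ctr}
\end{align}
where $G_{ni}=-\nabla_yf(Y_{ni},U_{ni})\T P_{ni}$ and $p_{N+1}=\nabla\CC(y_{N+1})\T$. Put $X=(Y,P)$. Near $z^\star$, equation \eqref{ctr} means $U_{ni}=u(X_{ni})$, and then $(F_{ni},G_{ni})=g(X_{ni})$.

\section{Properties of Peer triplets}\label{sec:prop}
\subsection{Order conditions and zero stability}
From now on the triplet satisfies the following two conditions.
\begin{itemize}
\item[(T1)] \emph{Local order $q\ge2$.} We have $\eins\T A\eins=1$ and, for all admissible grids and all $v\in\Pi_q$,
\begin{align}
A_n\vv_n-h_nK\vv_n'&=\begin{cases}a\,v(0),&n=0,\\ B_n\vv_{n-1},&n>0,\end{cases}\label{ordf}\\
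A_n\T\vv_n+h_nK\vv_n'&=\begin{cases}B_{n+1}\T\vv_{n+1},&n<N,\\ w\,v(T),&n=N.\end{cases}\label{orda}
\end{align}
\item[(T2)] \emph{Strong zero stability.} There is $\gamma\in(0,1)$ such that, for all $j\ge0$ and $\sigma_1,\dots,\sigma_j\in\Sigma$,
\[ \|A^{-1}B(\sigma_j)\cdots A^{-1}B(\sigma_1)-\eins\eins\T A\|\le C\gamma^j. \]
\end{itemize}
Inserting monomials in (T1) gives the order conditions of \cite[Section~5]{LS}. Condition (T2) follows from the hypothesis of \cite{LS} that one matrix $W$ transforms all $A^{-1}B(\sigma)$ to the form $\diag(1,B_{se}(\sigma))$ with $\|B_{se}(\sigma)\|\le\gamma<1$. The choice $v=1$ yields
\begin{align}\label{precon}
a=A_0\eins,\quad w=A_N\T\eins,\quad B(\sigma)\eins=A\eins=A_N\eins,\quad \eins\T B(\sigma)=\eins\T A=\eins\T A_0.
\end{align}
The first lemma is essentially \cite[Lemma~3.1, Corollary~3.1]{LS25}. We include the short proof.

\begin{lemma}\label{Lpair}
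We have $r\ge2q-2$. For $v,\tilde v\in\Pi_q$ and $1\le n\le N$,
\begin{align}\label{pair}
\vv_n\T B_n\tv_{n-1}=v(t_n)\tilde v(t_n),\qquad a\T\vv_0=v(0),\qquad w\T\vv_N=v(T).
\end{align}
\end{lemma}
\begin{proof}
The first identity concerns only $B(\sigma)$, so we may take $1<n<N$. Let $v=(t-t_n)^i$ and $\tilde v=(t-t_n)^j$. The left-hand side is a fixed multiple of $h_n^{i+j}$ by \eqref{ordf} and a fixed multiple of $h_{n-1}^{i+j}$ by \eqref{orda}. As $\sigma_n$ ranges over an interval, it vanishes for $i+j>0$. For $i=j=0$ it equals one.

Next, \eqref{ordf} and \eqref{orda} give, in a standard step,
\[ Q_n\big((v\tilde v)'\big)=\vv_{n+1}\T B_{n+1}\tv_n-\vv_n\T B_n\tv_{n-1}=(v\tilde v)(t_{n+1})-(v\tilde v)(t_n). \]
The polynomials $(v\tilde v)'$ span $\Pi_{2q-2}$, so $r\ge2q-2$. Finally, $\vv_0\T a=\vv_0\T A_0\eins=v(t_1)-Q_0(v')=v(0)$ and $w\T\vv_N=\eins\T A_N\vv_N=v(t_N)+Q_N(v')=v(T)$.
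\end{proof}

\begin{lemma}\label{Lsum}
On every admissible grid there are matrices $L_{nk}$, $0\le k\le n\le N$, with $\|L_{nk}\|\le C\gamma^{n-k}$ such that the following holds for arbitrary data $R_n$.

a) Let $A_0Y_0=a\eta_0+R_0$ and $A_nY_n=B_nY_{n-1}+R_n$. Put $\eta_n=\eins\T B_nY_{n-1}$ for $1\le n\le N$ and $\eta_{N+1}=w\T Y_N$. Then
\[ \eta_{n+1}=\eta_n+\eins\T R_n,\qquad Y_n=\eins\eta_n+\sum_{k\le n}L_{nk}R_k,\qquad 0\le n\le N. \]

b) Let $A_N\T P_N=w\eta_{N+1}+R_N$ and $A_n\T P_n=B_{n+1}\T P_{n+1}+R_n$. Put $\eta_n=\eins\T B_n\T P_n$ for $1\le n\le N$ and $\eta_0=a\T P_0$. Then
\[ \eta_n=\eta_{n+1}+\eins\T R_n,\qquad P_n=\eins\eta_{n+1}+\sum_{k\ge n}L_{kn}\T R_k,\qquad 0\le n\le N. \]
\end{lemma}
\begin{proof}
The recursions for $\eta_n$ follow on multiplying by $\eins\T$ and using \eqref{precon}. With $\bar B_n=A_n^{-1}B_n$, the solution in a) is
\[ Y_n=\eins\eta_0+\sum_{k\le n}\bar B_n\cdots\bar B_{k+1}A_k^{-1}R_k. \]
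Put $L_{nn}=A_n^{-1}$ and, for $k<n$,
\[ L_{nk}=\bar B_n\cdots\bar B_{k+1}A_k^{-1}-\eins\eins\T=\bar B_n\big(\bar B_{n-1}\cdots\bar B_{k+1}-\eins\eins\T A\big)A_k^{-1}. \]
This gives a), and (T2) gives the bound. The block matrix of the system in b) is the transpose of that in a), and $P_n=\eins\eta_{N+1}$ solves it for $R=0$. This gives b).
\end{proof}

\subsection{Grid values and moments}
For $1\le n\le N$ and $0\le k<q$ we define the \emph{moments} $x_n^{[k]}=(y_n^{[k]},p_n^{[k]})$ by
\begin{align}\label{mom}
y_n^{[k]}=h_n^k\,(\cc^k)\T B_nY_{n-1},\qquad p_n^{[k]}=h_{n-1}^k\,\big((\cc-\eins)^k\big)\T B_n\T P_n.
\end{align}
At the two ends we put $x_0^{[0]}=(y_0,a\T P_0)$, $x_{N+1}^{[0]}=(y_{N+1},p_{N+1})$, and $x_0^{[k]}=x_{N+1}^{[k]}=0$ for $k\ge1$. We call $x_n=(y_n,p_n):=x_n^{[0]}$ the \emph{grid values}. The moments obey an exact product rule.

\begin{lemma}\label{Lmom}
Let $X$ satisfy \eqref{fwd}, \eqref{adj} with $(F,G)=g(X)$. Let $V$ be a polynomial of degree less than $q$ with values in $\R^{2m\times2m}$. Then, for $0\le n\le N$,
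\begin{align}\label{ident}
\sum_{k<q}\frac{V^{(k)}(t_{n+1})}{k!}x_{n+1}^{[k]}-\sum_{k<q}\frac{V^{(k)}(t_n)}{k!}x_n^{[k]}=Q_n\big(Vg(X)+V'X\big).
\end{align}
\end{lemma}
\begin{proof}
By linearity it suffices to take $V=vI$ with $v\in\Pi_q$, since the identity may be multiplied by a constant matrix. Let $(\Phi_n,\Psi_n)$ be the state and costate parts of the sum at $t_n$. For $1\le n\le N$, Taylor's formula gives $\Phi_n=\vv_n\T B_nY_{n-1}$ and $\Psi_n=\vv_{n-1}\T B_n\T P_n$. For $n=0,N+1$ we have $(\Phi_n,\Psi_n)=v(t_n)x_n$.

Multiply \eqref{fwd} and \eqref{adj} by $\vv_n\T$, using \eqref{pair} at the ends. This gives
\[ \vv_n\T A_nY_n=\Phi_n+Q_n(vF),\qquad \vv_n\T A_n\T P_n=\Psi_{n+1}-Q_n(vG). \]
Multiply the transposes of \eqref{orda} and \eqref{ordf} by $Y_n$ and $P_n$, respectively. This gives
\[ \vv_n\T A_nY_n=\Phi_{n+1}-Q_n(v'Y),\qquad \vv_n\T A_n\T P_n=\Psi_n+Q_n(v'P). \]
Comparing the two lines proves \eqref{ident}.
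\end{proof}

\subsection{Leading stage errors on uniform grids}
In this subsection $B=B(1)$. Put
\[ \omega_-=(\cc-\eins)^q,\qquad\omega_0=\cc^q,\qquad\omega_+=(\cc+\eins)^q,\qquad k_q=qK\cc^{q-1}. \]
The stationary stage errors $\psi,\psi^\dagger\in\R^s$ for the function $t^q$ are defined by
\begin{align}\label{psi}
\begin{aligned}
A(\omega_0+\psi)&=B(\omega_-+\psi)+k_q,&\qquad\eins\T B(\omega_-+\psi)&=0,\\
A\T(\omega_0+\psi^\dagger)&=B\T(\omega_++\psi^\dagger)-k_q,&\eins\T B\T(\omega_0+\psi^\dagger)&=0.
\end{aligned}
\end{align}
They determine two constants,
\begin{align}\label{chi}
\chi=(\omega_+-\omega_0)\T B(\omega_-+\psi)-k_q\T\psi,\qquad
\chi^\dagger=(\omega_0-\omega_-)\T B\T(\omega_0+\psi^\dagger)-k_q\T\psi^\dagger.
\end{align}

\begin{lemma}\label{Lchi}
The equations \eqref{psi} have unique solutions. If $r\ge2q$, then $\chi^\dagger=-\chi$.
\end{lemma}
\begin{proof}
The vectors $\Delta_+=\omega_+-\omega_0$ and $\Delta_-=\omega_0-\omega_-$ contain the values of $(t+1)^q-t^q\in\Pi_q$ at $\cc$ and at $\cc-\eins$. By \eqref{pair},
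\[ \eins\T B\Delta_-=\Delta_+\T B\eins=\Delta_+\T B\Delta_-=1. \]
Also $\eins\T k_q=1$, because $r\ge q$. By (T2) and \eqref{precon}, the kernels of $A-B$ and $(A-B)\T$ are spanned by $\eins$. The solvability conditions for the left equations in \eqref{psi} are thus $\eins\T B\Delta_-=\eins\T k_q=\Delta_+\T B\eins$, and they hold. The right equations fix the free multiples of $\eins$.

Now evaluate $(\omega_0+\psi^\dagger)\T A(\omega_0+\psi)$ with each of the two left equations:
\[ (\omega_++\psi^\dagger)\T B(\omega_0+\psi)-(\omega_0+\psi^\dagger)\T B(\omega_-+\psi)=k_q\T(2\omega_0+\psi+\psi^\dagger). \]
The left-hand side equals $\Delta_+\T B(\omega_-+\psi)+(\omega_0+\psi^\dagger)\T B\Delta_-+1$. Hence $\chi+\chi^\dagger=2q\,\eins\T K\cc^{2q-1}-1$, which vanishes for $r\ge2q$.
\end{proof}

\section{Global error estimates}\label{sec:err}
\subsection{The stages}
We first need the stage estimate of \cite[Theorem~6.1]{LS} under the present assumptions. Lemma~\ref{Lsum} brings the triplet into one-step form, after which the usual argument for isolated solutions of boundary value problems applies \cite{Keller}. Let $\|\cdot\|_{[n]}$ be the maximum norm over $[t_n,t_{n+1}]$ and its neighbouring grid intervals.

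\begin{lemma}\label{Lstage}
Assume (P1), (P2), (T1), (T2), $f,\CC\in C^3$ and $x^\star\in C^{q+1}[0,T]$. There are $H_0,\delta>0$ such that, on every admissible grid with $H\le H_0$, the system \eqref{fwd}, \eqref{adj}, \eqref{ctr} has exactly one solution with $\max_n\|Z_n-{\bf z}^\star_n\|\le\delta$. It satisfies
\[ \max_n\|Z_n-{\bf z}^\star_n\|+\max_n\|x_n-x^\star(t_n)\|\le C\varepsilon,\qquad
\varepsilon=\max_n\max_{k=q,q+1}h_n^q\|(x^\star)^{(k)}\|_{[n]}. \]
\end{lemma}
\begin{proof}
For a stage array $(F,G)$ define
\[ \LL(F,G)_n=\Big(\sum_{k\le n}h_kL_{nk}KF_k,\ \ \eins Q_n(G)-\sum_{k\ge n}h_kL_{kn}\T KG_k\Big). \]
Then $\|\LL\|\le CH$. By Lemma~\ref{Lsum}, a discrete solution near $z^\star$ and its grid values satisfy
\begin{align}\label{onestep}
h_n^{-1}\big(x_{n+1}-x_n-Q_n(g(X))\big)=0,\qquad X_n-\eins x_n-(\LL g(X))_n=0,\qquad b(x_0,x_{N+1})=0.
\end{align}
Conversely, let $(x_n),X$ solve \eqref{onestep}. Solve \eqref{fwd}, \eqref{adj} with the data $(F,G)=g(X)$, $y_0$, $p_{N+1}$ held fixed. By Lemma~\ref{Lsum} this returns $X$ with grid values $x_n$. So the two systems are equivalent.

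\emph{Consistency.} Insert the exact values in \eqref{onestep}. The first residual is $O(\varepsilon)$ since $r\ge q$, and the third is zero. By (T1) and Taylor's formula, ${\bf y}_n^\star$ satisfies Lemma~\ref{Lsum}a) with $R_n=h_nK({\bf y}^\star)_n'+O(\varepsilon)$. Its values $\eta_n$ equal $y^\star(t_n)+O(\varepsilon)$ by \eqref{pair}. Since $\sum_k\|L_{nk}\|\le C$, the state part of the second residual is $O(\varepsilon)$. The costate part follows in the same way from Lemma~\ref{Lsum}b).

\emph{Stability.} Let $(\xi_n),\Xi$ solve the linearization of \eqref{onestep} at the exact values, with right-hand sides of norm $\rho$. Put $\rho'=\rho+H(\|\xi\|+\|\Xi\|)$. The second equation gives $\Xi_n=\eins\xi_n+O(\rho')$. The first then gives $\xi_{n+1}=(I+h_nJ(t_n))\xi_n+O(h_n\rho')$. By \eqref{Gamma},
\[ \Gamma(t_{n+1})\xi_{n+1}-\Gamma(t_n)\xi_n=O(h_n\rho'), \]
so $\xi_n=\Gamma(t_n)^{-1}\xi_0+O(\rho')$. The third equation and (P2) yield $\xi_0=O(\rho')$. Hence $\|\xi\|+\|\Xi\|\le C\rho'$, and $\|\xi\|+\|\Xi\|\le C\rho$ for small $H$.

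The derivative of the left-hand side of \eqref{onestep} is Lipschitz continuous near the exact values, uniformly in the grid. For small $H$, the simplified Newton map is therefore a contraction of a ball of fixed radius around these values. Its fixed point has distance $O(\varepsilon)$ from the centre, and $U_{ni}=u(X_{ni})$ inherits this bound. Any discrete solution with stage errors at most $\delta$ has grid errors at most $\delta+CH$, by the second equation in \eqref{onestep}. It thus lies in the ball if $\delta$ and $H_0$ are small.
\end{proof}

\subsection{Orders beyond the local order}
Define matrix functions $M_k(x)$ by
\[ M_0=I,\qquad M_{k+1}(x)=M_k'(x)[g(x)]-g'(x)M_k(x), \]
where the first term is a directional derivative. Thus $M_1=-g'$ and $M_2=(g')^2-g''[g]$. Induction with \eqref{Gamma} shows
\begin{align}\label{GM}
\Gamma^{(k)}(t)=\Gamma(t)M_k(x^\star(t)).
\end{align}
The post-processed grid values are
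\begin{align}\label{post}
\hat x_n=x_n+\sum_{k=1}^{q-1}\frac1{k!}M_k(x_n)\,x_n^{[k]},\qquad0\le n\le N+1.
\end{align}
At an interior grid point they use only $Y_{n-1}$ and $P_n$. On $[t_n,t_{n+1}]$, let $\hat x(t)$ be the polynomial interpolating these values at $2q$ consecutive grid points that include $t_n$ and $t_{n+1}$. Put $\hat z(t)=(\hat x(t),u(\hat x(t)))$ and
\[ \mathrm{Err}=\max_{0\le t\le T}\|\hat z(t)-z^\star(t)\|+\big|\CC(y_{N+1})-\CC(y^\star(T))\big|. \]

\begin{theorem}\label{Tmain}
Let $z^\star$ satisfy (P1), (P2), let $\CC\in C^3$, and let the triplet of Section~\ref{sec:peer} satisfy (T1), (T2). On all admissible grids with sufficiently small $H$, the discrete solution of Lemma~\ref{Lstage} has the following properties.

a) Put $\nu=\min\{r,2q-1\}\ge2q-2$. If $f\in C^{\nu+1}$, then
\begin{align}\label{esta}
\mathrm{Err}\le CH^{\nu}.
\end{align}
Moreover, $\hat x_n-x_n=O(H^{q+1})$ for all $n$.

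b) If $r\ge2q$, $\chi=0$ and $f\in C^{2q+1}$, then
\begin{align}\label{estb}
\mathrm{Err}\le C(1+\mathrm{Var})H^{2q}.
\end{align}
\end{theorem}

\begin{proof}
Let $\bar\nu=\nu$ in case a) and $\bar\nu=2q$ in case b). Then $q\le\bar\nu\le r$, $x^\star\in C^{\bar\nu+1}$, $\Gamma\in C^{\bar\nu}$, and $M_k\in C^1$ for $k<q$. We denote the errors by
\[ \check X_n=X_n-{\bf x}_n^\star,\qquad \check x_n^{[0]}=x_n-x^\star(t_n),\qquad\check x_n^{[k]}=x_n^{[k]}\quad(k\ge1). \]

\emph{Step 1: size of the moments.} Lemma~\ref{Lstage} gives $\check X_n=O(H^q)$ and $\check x_n^{[0]}=O(H^q)$. For $1\le n\le N$, let $v,\tilde v$ be the Taylor polynomials of degree $q-1$ of $y^\star,p^\star$ at $t_n$. By \eqref{pair},
\begin{align}\label{momerr}
\check x_n^{[k]}=\Big(h_n^k(\cc^k)\T B_n(Y_{n-1}-\vv_{n-1}),\ \ h_{n-1}^k\big((\cc-\eins)^k\big)\T B_n\T(P_n-\tv_n)\Big).
\end{align}
Both differences are $O(H^q)$, and the stepsize ratios are bounded. Therefore
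\begin{align}\label{momsize}
\check x_n^{[k]},\ \check x_{n+1}^{[k]}=O(h_n^kH^q),\qquad0\le n\le N,\quad0\le k<q.
\end{align}
In particular $\hat x_n-x_n=O(H^{q+1})$.

\emph{Step 2: an almost conserved quantity.} Define
\[ E_n=\sum_{k<q}\frac{\Gamma^{(k)}(t_n)}{k!}\,\check x_n^{[k]}. \]
Fix $n\le N$. Let $V$ be the Taylor polynomial of degree $q-1$ of $\Gamma$ at $t_n$, and put $S=\Gamma-V$. Since $r\ge\bar\nu$,
\[ (Vx^\star)(t_{n+1})-(Vx^\star)(t_n)=Q_n\big(Vg(x^\star)+V'x^\star\big)+O(h_n^{\bar\nu+1}). \]
Subtract this from \eqref{ident}. We have $g(X)-g(x^\star)=J\check X+O(H^{2q})$, and $V'+VJ=-(S'+SJ)$ by \eqref{Gamma}. Hence
\begin{align}\label{incr}
E_{n+1}-E_n=\sum_{k<q}\frac{S^{(k)}(t_{n+1})}{k!}\,\check x_{n+1}^{[k]}-Q_n\big((S'+SJ)\check X\big)+O(h_nH^{\bar\nu}).
\end{align}
On $[t_n,t_{n+1}]$ we have $S^{(k)}=O(h_n^{q-k})$. By \eqref{momsize}, the first two terms on the right are $O(h_n^qH^q)$. Since $\sum_nh_n^q\le TH^{q-1}$, summation gives
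\begin{align}\label{drift}
\Delta:=\max_n\|E_n-E_0\|\le CH^\nu.
\end{align}

\emph{Step 3: the boundary conditions.} At the ends, $E_0=\check x_0^{[0]}$ and $E_{N+1}=\Gamma(T)\check x_{N+1}^{[0]}$. Linearizing $b(x_0,x_{N+1})=0$ gives
\[ \big(b_0+b_T\Gamma(T)^{-1}\big)E_0=O(\Delta+H^{2q}). \]
By (P2), all $E_n$ are $O(\Delta+H^{2q})$. By \eqref{GM}, \eqref{momsize} and the Lipschitz continuity of $M_k$,
\[ \hat x_n-x^\star(t_n)=\sum_{k<q}\frac1{k!}M_k(x_n)\,\check x_n^{[k]}=\Gamma(t_n)^{-1}E_n+O(H^{2q}). \]
The Lebesgue constants of the local interpolation are bounded on admissible grids, and the interpolation error of $x^\star$ is $O(H^{\bar\nu})$. The maps $u(\cdot)$ and $\CC$ are locally Lipschitz continuous, and $\hat x_{N+1}=x_{N+1}$. Thus
\begin{align}\label{close}
\mathrm{Err}\le C(\Delta+H^{\bar\nu}).
\end{align}
With \eqref{drift}, this proves a).

\emph{Step 4: the leading stage errors.} From now on let $r\ge2q$ and $f\in C^{2q+1}$; we do not yet use $\chi=0$. Part a) applies with $\nu=2q-1\ge q+1$ and shows $\check x_n^{[0]}=O(H^{q+1})$. Put
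\[ (\alpha_n,\alpha_n^\dagger)=\frac{(x^\star)^{(q)}(t_n)}{q!},\qquad
D_n=(D_n^Y,D_n^P)=\check X_n-h_n^q(\psi\alpha_n,\psi^\dagger\alpha_n^\dagger). \]
Let $\varsigma_n=|\sigma_n-1|+|\sigma_{n+1}-1|$ for $0<n<N$, and $\varsigma_0=\varsigma_N=1$. With the Taylor polynomials $v,\tilde v$ at $t_n$, the following relations hold up to $O(H^{q+1})$ whenever the indices are in range:
\begin{align}\label{expand}
\begin{aligned}
Y_{n-1}-D^Y_{n-1}&=\vv_{n-1}+h_{n-1}^q(\omega_-+\psi)\alpha_n,\\
Y_n-D_n^Y&=\vv_n+h_n^q(\omega_0+\psi)\alpha_n,\\
P_n-D_n^P&=\tv_n+h_n^q(\omega_0+\psi^\dagger)\alpha_n^\dagger,\\
P_{n+1}-D^P_{n+1}&=\tv_{n+1}+h_n^q\big((\eins+\sigma_{n+1}\cc)^q+\sigma_{n+1}^q\psi^\dagger\big)\alpha_n^\dagger,\\
h_nK(F_n,G_n)&=h_nK(\vv_n',\tv_n')+h_n^qk_q(\alpha_n,\alpha_n^\dagger).
\end{aligned}
\end{align}
Insert them in the standard steps of \eqref{fwd}, \eqref{adj}. The Taylor polynomials cancel by (T1). The terms with $\alpha_n,\alpha_n^\dagger$ cancel by \eqref{psi} if $\sigma_n=\sigma_{n+1}=1$. In general they are $O(H^q\varsigma_n)$, since $B$ is Lipschitz continuous. So $D^Y$ and $D^P$ satisfy the two systems of Lemma~\ref{Lsum} with zero initial and end data, respectively, and
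\[ R_n=O\big(H^q(H+\varsigma_n)\big). \]
For $n=0,N$ this bound follows directly from $D=O(H^q)$.

By \eqref{precon}, \eqref{pair}, the right equations in \eqref{psi}, and the first and third lines of \eqref{expand},
\[ \big(\eins\T B_nD_{n-1}^Y,\ \eins\T B_n\T D_n^P\big)=\check x_n^{[0]}+O(H^{q+1})=O(H^{q+1}),\qquad1\le n\le N. \]
These are the values $\eta_n$ of Lemma~\ref{Lsum}, which now yields
\begin{align}\label{Dest}
\|D_n\|\le CH^q\Big(H+\sum_{k=0}^N\gamma^{|n-k|}\varsigma_k\Big).
\end{align}

\emph{Step 5: the leading term of the increment.} Expanding $S$ one order further in \eqref{incr} gives
\[ E_{n+1}-E_n=\frac{\Gamma^{(q)}(t_n)}{q!}\Lambda_n+O(h_nH^{2q}),\qquad
\Lambda_n=\sum_{k<q}\binom qkh_n^{q-k}\check x_{n+1}^{[k]}-h_n^qk_q\T\check X_n. \]
For $n<N$, insert \eqref{momerr} and the first and third lines of \eqref{expand}, all with index $n+1$. Replace $\sigma_{n+1}$ by one and $(\alpha_{n+1},\alpha_{n+1}^\dagger)$ by $(\alpha_n,\alpha_n^\dagger)$. Since
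\[ \sum_{k<q}\binom qk\cc^k=\omega_+-\omega_0,\qquad\sum_{k<q}\binom qk(\cc-\eins)^k=\omega_0-\omega_-, \]
the constants \eqref{chi} appear:
\[ \Lambda_n=h_n^{2q}(\chi\alpha_n,\chi^\dagger\alpha_n^\dagger)+h_n^q\,O\big(\|D_n\|+\|D_{n+1}\|+H^q(H+\varsigma_n)\big). \]
With $D_{N+1}=0$ this also holds for $n=N$, because $\Lambda_N=O(h_N^qH^q)$ and $\varsigma_N=1$. We sum over $n$, using \eqref{Dest}, $\sum_nh_n^q\le TH^{q-1}$, $\sum_n\varsigma_n\le2+2\,\mathrm{Var}$ and Lemma~\ref{Lchi}. For $0\le j\le N+1$ we obtain
\begin{align}\label{lead}
E_j-E_0=\frac{\chi}{q!}\sum_{n<j}h_n^{2q}\,\Gamma^{(q)}(t_n)\begin{pmatrix}\alpha_n\\-\alpha_n^\dagger\end{pmatrix}+O\big((1+\mathrm{Var})H^{2q}\big).
\end{align}
For $\chi=0$, this and \eqref{close} prove b).
\end{proof}

\begin{remark}
By \eqref{momsize}, the $k$-th term in \eqref{post} is $O(H^{q+k})$ and may be dropped if this is within the target accuracy. For $q=3$, order four needs no correction. Order five needs one Jacobian-vector product per grid point, in $x_n-g'(x_n)x_n^{[1]}$.
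\end{remark}

\subsection{Sharpness}
The exponents in Theorem~\ref{Tmain} are already forced by the objective value on uniform grids.

\begin{theorem}\label{Tsharp}
Let the triplet satisfy (T1), (T2). In each of the following cases there is a problem with polynomial data and a nondegenerate solution for which $\CC(y_{N+1})-\CC(y^\star(T))$, on uniform grids of small stepsize $h$, equals
\begin{enumerate}
\item[a)] $\big((r+1)\eins\T K\cc^r-1\big)h^r$, which is not zero;
\item[b)] $-\chi h^{2q-1}+O(h^{2q})$, if $r\ge2q$;
\item[c)] $\psi\T K\psi\,h^{2q}+O(h^{2q+1})$, if $r\ge2q$.
\end{enumerate}
Hence the order in \eqref{esta} is exact unless $r\ge2q$ and $\chi=0$. The order in \eqref{estb} is exact if $\psi\ne0$, in particular if the standard step with $\sigma=1$ is not exact for $t^q$.
\end{theorem}
\begin{proof}
Write the state as $y=(\xi_1,\xi_2,\xi_3)$. Take $T=1$, $y(0)=0$, $\CC(y)=\xi_3$ and
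\[ \xi_1'=1,\qquad\xi_2'=q\xi_1^{q-1},\qquad\xi_3'=\tfrac12u^2+\ell(\xi_1,\xi_2). \]
The third costate equals one, so $\nabla_{uu}\HH=1$ and $u(x)=0$. The reduced state equation does not contain $p$, which gives (P2). The stages of $\xi_1=t$ are exact, and so are the grid values of $\xi_2=t^q$. The discrete objective is $\sum_nQ_n(\ell)$.

For a), take $\ell=(r+1)\xi_1^r$ and sum the quadrature errors.

For b), take $\ell=q\xi_1^{q-1}(\xi_2-\xi_1^q)$. Then $\alpha_n=e_2$, and the third row of $\Gamma(t)$ has the form $(*,-t^q,1,0,0,0)$. The third component of $E_{N+1}-E_0$ is therefore the error of the objective. By \eqref{lead} it equals $-\chi h^{2q-1}+O(h^{2q})$.

For c), take $\ell=(\xi_2-\xi_1^q)^2$. The exact objective is zero. By \eqref{Dest}, the stage error of $\xi_2$ in step $n$ is $h^q\big(\psi+O(h+\gamma^n+\gamma^{N-n})\big)$. Squaring and summing gives the claim.
\end{proof}

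\section{Four-stage Peer triplets}\label{sec:four}
\subsection{The triplets \texttt{AP4o33vgi} and \texttt{AP4o33vsi}}
By \cite[Sections~5, 6]{LS}, both triplets have nodes in $[0,1]$ and satisfy (T1) with $q=3$, the weight matrix condition implying (T2), and $\eins\T A=e_4\T$. The intervals of stepsize ratios reported there are $[0.57,2.10]$ and $[0.65,1.80]$. The constant $5\,\eins\T K\cc^4-1$ equals $1/54$ for the first triplet and is about $0.0085$ for the second. So $r=4$ in both cases, and Theorems~\ref{Tmain} and \ref{Tsharp} give the following.

\begin{corollary}
Assume (P1), (P2), $f\in C^5$ and $\CC\in C^3$. For both triplets, on all admissible grids with small $H$, the grid values
\[ y_n=Y_{n-1,4},\qquad p_n=(A\eins)\T P_n,\qquad1\le n\le N, \]
and the controls $u(y_n,p_n)$ have errors $O(H^4)$. The same holds at the two ends, for the objective value, and for $\hat z$ on $[0,T]$. Order four is exact.
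\end{corollary}

For \texttt{AP4o33vgi} we have $A\eins=e_1$, so $p_n=P_{n1}$. The fourth-order control thus pairs the last state stage of one step with the first costate stage of the next. Pairing equal stages, as in the post-processing of \cite[Section~4]{LS}, only reproduces $U_{ni}=u(X_{ni})$. For \texttt{AP4o33vsi}, no smoothness of the grid is needed.

\subsection{A Lobatto triplet of orders five and six}
Higher orders require a better quadrature rule. We take the Lobatto rule, which has $r=6$, and order its nodes as
\[ \cc\T=\Big(\frac{5-\sqrt5}{10},\ \frac{5+\sqrt5}{10},\ 0,\ 1\Big),\qquad K=\frac1{12}\diag(5,5,1,1). \]
This ordering admits the triangular matrix
\begin{align}\label{LobA}
A=\begin{pmatrix}
\frac52&0&0&0\\[1mm]
-\frac52-\frac{5\sqrt5}6&\frac{5\sqrt5}6&0&0\\[1mm]
-\frac{\sqrt5}6&\frac56-\frac{\sqrt5}3&\frac16&0\\[1mm]
\sqrt5\,\tau&\frac{\sqrt5}2-\frac56-\sqrt5\,\tau&\frac56-\tau&\tau
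\end{pmatrix},\qquad\tau=\frac{309+49\sqrt5}{984}\doteq0.42537.
\end{align}
We define the other coefficients through their bilinear forms. The shifted Legendre polynomial of degree three takes the values $\bl=(1/\sqrt5,-1/\sqrt5,-1,1)\T$ at the nodes, and $\bl\T Kv(\cc)=0$ for $v\in\Pi_3$. Vectors in $\R^4$ are written uniquely as
\[ Y=y(\cc)+\theta\bl,\qquad V=v(\cc)+\vartheta\bl,\qquad y,v\in\Pi_3,\quad\theta,\vartheta\in\R. \]
With ${\bf d}=12K\bl=(\sqrt5,-\sqrt5,-1,1)\T$, one finds from \eqref{LobA}
\begin{gather*}
A\eins=e_3+\tfrac{\sqrt5}2{\bf d},\qquad A\cc=K\eins+\big(\tfrac{\sqrt5}6-\tfrac14\big){\bf d},\qquad A\cc^2=2K\cc+\big(\tfrac{\sqrt5}{15}-\tfrac16\big){\bf d},\\
A\bl=\big(\tfrac{\sqrt5}2,\ -\tfrac{\sqrt5}2-\tfrac53,\ -\tfrac{\sqrt5}6,\ 4\tau+\tfrac{\sqrt5}6-\tfrac43\big)\T.
\end{gather*}
Consequently
\begin{align}\label{formA}
V\T AY={\cal D}(v,y)+\vartheta\lambda(y)+\theta\mu(v)+\lambda_*\vartheta\theta,
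\end{align}
where ${\cal D}(v,y)=v(0)y(0)+\int_0^1vy'\,dt$ is the form of the discontinuous Galerkin method, and
\begin{gather*}
\lambda(y)=\lambda_0y(0)+\lambda_1y'(0)+\tfrac12\lambda_2y''(0),\qquad\mu(v)=\mu_0v(1)+\tfrac13v'(1),\\
\lambda_0=2\sqrt5-1,\quad\lambda_1=\tfrac{2\sqrt5}3-1,\quad\lambda_2=\tfrac{4\sqrt5}{15}-\tfrac23,\quad\mu_0=4\tau-3,\quad\lambda_*=4\tau+\tfrac{2\sqrt5-1}3.
\end{gather*}
The form ${\cal D}$ is nondegenerate on $\Pi_3$, with determinant $1/36$ in the monomial basis. The polynomials
\[ \varphi_1=\mu_0(6t^2-6t+1)+8t^2-10t+2,\qquad\varphi_2=-4t^2+6t-2,\qquad\varphi_3=\tfrac1{10}(18t^2-9t+1) \]
satisfy, for all $v\in\Pi_3$,
\begin{align}\label{phis}
{\cal D}(v,\varphi_1)=\mu(v),\qquad{\cal D}(v,\varphi_2)=\tfrac13v'(0),\qquad{\cal D}(v,\varphi_3)=\int_0^13t^2v\,dt.
\end{align}
Let $\lambda^\sigma(y)$ denote $\lambda$ applied to $t\mapsto y(1+\sigma t)$. The triplet is completed by
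\begin{align}\label{formB}
\begin{aligned}
V\T B(\sigma)Y&=v(0)\big(y(1)+\mu_0\theta\big)+\frac{\theta v'(0)}{3\sigma}+\vartheta\lambda^\sigma(y)+\Big(\frac{\lambda(\varphi_2)}\sigma+\lambda^\sigma(\varphi_1)\Big)\vartheta\theta,\\
V\T A_0Y&={\cal D}(v,y)+\theta\mu(v)+\vartheta\theta,\qquad V\T a=v(0),\\
V\T A_NY&={\cal D}(v,y)+\vartheta\lambda(y)+\vartheta\theta,\qquad w\T Y=y(1).
\end{aligned}
\end{align}
As in \cite{LS}, the two boundary matrices are not required to be triangular.

\begin{theorem}\label{TLob}
The triplet \eqref{LobA}, \eqref{formB} satisfies (T1) with $q=3$ and (T2) with $\Sigma=[0.57,4]$. It has $r=6$ and $\chi=0$. Hence, under (P1), (P2), $f\in C^7$ and $\CC\in C^3$,
\[ \mathrm{Err}\le C\min\{H^5,\ (1+\mathrm{Var})H^6\} \]
on all admissible grids with sufficiently small $H$.
\end{theorem}
\begin{proof}
a) \emph{Order conditions.} The forms of $A_0$ and $A_N$ are block triangular with nonsingular diagonal blocks, and $\eins\T A\eins={\cal D}(1,1)=1$. For $\theta=0$, formula \eqref{formA} gives
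\[ V\T\big(AY-Ky'(\cc)\big)=v(0)y(0)+\vartheta\lambda(y). \]
This equals $V\T B(\sigma)\tilde y(\cc)$ for the polynomial $\tilde y$ with $\tilde y(1+\sigma t)=y(t)$. The result is the same with $A_N$, and with $A_0$ it is $V\T a\,y(0)$. This proves \eqref{ordf}. For $\vartheta=0$,
\[ \big(A\T V+Kv'(\cc)\big)\T Y=v(1)y(1)+\theta\mu(v)=v(\eins+\sigma\cc)\T B(\sigma)Y. \]
The result is the same with $A_0$, and with $A_N$ it is $v(1)w\T Y$. This proves \eqref{orda}.

b) \emph{Zero stability.} Let $AY_n=B(\sigma_n)Y_{n-1}$ for $n\ge1$, and write $Y_n=\pi_n(\cc)+\theta_n\bl$ with $\pi_n\in\Pi_3$. The quantity $\eins\T AY_n=\pi_n(1)+\mu_0\theta_n$ is conserved. For (T2) it suffices to prove uniform geometric decay when it is zero. Testing with $\vartheta=0$ and using \eqref{phis} then gives
\[ \pi_n=\sigma_n^{-1}\theta_{n-1}\varphi_2-\theta_n\varphi_1,\qquad n\ge1. \]
Now test with $V=\bl$ and insert $\pi_n$ and $\pi_{n-1}$. The terms with $\theta_{n-1}$ cancel, by the choice of the last term of $B(\sigma)$. Since $\lambda_*-\lambda(\varphi_1)=8\tau/\sqrt5$ and $\varphi_2(1+t)=-2t-4t^2$, we get
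\[ \frac{8\tau}{\sqrt5}\,\theta_n=-\frac{2\lambda_1\sigma_n+4\lambda_2\sigma_n^2}{\sigma_{n-1}}\,\theta_{n-2},\qquad n\ge2. \]
Here $8\tau/\sqrt5>1.521$, $\lambda_1\doteq0.49071$ and $\lambda_2\doteq-0.07038$. The parabola in the numerator has maximum $\lambda_1^2/(4|\lambda_2|)<0.856$ and exceeds $-0.58$ on $[0,4]$. With $\sigma_{n-1}\ge0.57$ we obtain $|\theta_n|\le0.99\,|\theta_{n-2}|$. This proves (T2).

c) \emph{The constant $\chi$.} Write $\omega_0+\psi=y(\cc)+\theta\bl$. Then $\omega_-+\psi$ has the same $\theta$ and the polynomial part $y-(3t^2-3t+1)$. Testing the first line of \eqref{psi} with $\vartheta=0$ gives $y=\varphi_3+\theta(\varphi_2-\varphi_1)$. Testing it with $V=\bl$ gives, as in b),
\[ \Big(\frac{8\tau}{\sqrt5}+2\lambda_1+4\lambda_2\Big)\theta=-\lambda\big(3t^2-\tfrac35t+\tfrac1{10}\big)=\frac32-\frac{3\sqrt5}5. \]
The first term of $\chi$ in \eqref{chi} equals $\theta$, by \eqref{formB} with $v=3t^2+3t+1$. The second is
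\[ k_3\T\psi=\int_0^13t^2(y-t^3)\,dt=\frac1{200}+\Big(\frac45-\frac{\mu_0}{10}\Big)\theta. \]
So $\chi=(4\tau-1)\theta/10-1/200$. This vanishes if and only if
\[ (30-12\sqrt5)(4\tau-1)=\frac{8\tau}{\sqrt5}+\frac{12\sqrt5}5-\frac{14}3. \]
The value of $\tau$ in \eqref{LobA} solves this linear equation. The error bound now follows from Theorem~\ref{Tmain}.
\end{proof}

On uniform grids the standard method is also stable on the whole negative real axis; see Appendix~\ref{app}. We have not determined its stability angle.

\section{Conclusion}\label{sec:con}
For smooth, nondegenerate problems without control constraints, the adjoint order conditions of a Peer triplet also improve the state, and the forward conditions improve the costate. Under (T1) and (T2), this raises the order from $q$ to $\min\{r,2q-1\}$ after local post-processing, and to $2q$ on smooth grids when $r\ge2q$ and $\chi=0$. The triplets \texttt{AP4o33vgi} and \texttt{AP4o33vsi} reach order four with unchanged coefficients. With the same number of stages, the Lobatto triplet reaches order five on admissible grids and order six on smooth grids. How much of this gain persists uniformly in the stiffness, or with active control constraints, is not addressed here.

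\appendix
\section{Stability of the Lobatto triplet on the negative real axis}\label{app}
For a scalar test equation with scaled eigenvalue $-\xi<0$ and $\sigma=1$, the stability matrix is $(A+\xi K)^{-1}B(1)$. We have
\[ \det\big(\zeta(A+\xi K)-B(1)\big)=\det A\cdot\zeta\,(\beta_3\zeta^3+\beta_2\zeta^2+\beta_1\zeta+\beta_0), \]
where, rounded to five decimals,
\begin{align*}
\beta_3&=1+1.08618\,\xi+0.40681\,\xi^2+0.06416\,\xi^3+0.00365\,\xi^4,\\
\beta_2&=-1+0.88387\,\xi+0.75181\,\xi^2+0.08893\,\xi^3,\\
\beta_1&=0.45989-0.59288\,\xi+0.54482\,\xi^2,\qquad\beta_0=-0.45989+0.08273\,\xi.
\end{align*}
By the Cayley transform and the Routh--Hurwitz criterion, all roots lie in the open unit disc if the four polynomials
\begin{gather*}
\beta_3+\beta_2+\beta_1+\beta_0,\qquad3\beta_3+\beta_2-\beta_1-3\beta_0,\\
\beta_3^2-\beta_0^2-\beta_1\beta_3+\beta_0\beta_2,\qquad\beta_3-\beta_2+\beta_1-\beta_0
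\end{gather*}
are positive. The first vanishes at $\xi=0$ by \eqref{precon}, and its other coefficients are positive. All coefficients of the second and third are positive. The fourth is
\[ (2.9198-0.4733\,\xi+0.1\,\xi^2)+\xi^2(0.0998-0.0248\,\xi+0.00365\,\xi^2), \]
and both quadratics have negative discriminant. All these inequalities hold with margins well above the rounding errors. Hence the spectral radius is less than one for every $\xi>0$.

\end{document}
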